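# Relaxation systems with Gaussian bounds and their realization by diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a linear spatio-temporal relaxation system is a diffusion, that is, when it has a self-adjoint dissipative realization whose entire state obeys the Gaussian bound of the heat equation. Two external conditions are necessary: the impulse response must be completely monotone, and it must obey a Gaussian bound. On a proper geodesic space, these conditions are shown to be sufficient for every system if and only if the space contains no loop. For linear time-and-space-invariant (LTSI) systems on the line, and for isotropic ones in any dimension, they characterize RC media with ideal transformers, with no increase in diffusivity. Without isotropy, they are sufficient for all single-input LTSI systems of order at most $n$ on $\mathbb R^s$ exactly when $s=1$, $n=1$ or $s=n=2$. These are the cases of Hilbert's theorem on sums of squares.

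## I. Introduction

The theory of relaxation identifies an input-output property with a physical structure. A finite-dimensional linear time-invariant (LTI) system has a completely monotone impulse response if and only if it has a realization with $A=A^*\le0$ and $C=B^*$, that is, a circuit made of resistors, capacitors and ideal transformers [1], [2]. This structure yields simple optimal controllers [3] and a storage determined by the Hankel operator [4]. It has also guided recent nonlinear extensions [5], [6], [7].

Donchev, Shali and Sepulchre [8] extend relaxation to linear time-and-space-invariant (LTSI) systems and propose diffusion along an RC line as its physical model. They show that diffusion is of relaxation type. In the opposite direction, they ask whether spatial conditions on the impulse response can close the gap between external and internal relaxation. Applying the LTI theory at each spatial frequency does not recover the physical model, because the resulting operators act at a distance.

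In this paper, we take as the spatial condition the Gaussian bound of the heat equation. We call a system a *diffusion* if it has a realization that is internally of relaxation type, is actuated pointwise, and satisfies this bound in all of its state variables. There are three results.

1. On a tree, every relaxation system with a Gaussian bound is a diffusion with the same diffusivity. On every other proper geodesic space, some such system is not a diffusion, whatever diffusivity is allowed. Neither space invariance nor finite order is assumed.
2. An LTSI system on the line, or an isotropic one on $\mathbb R^s$, is a relaxation system with a Gaussian bound if and only if it is an RC medium with ideal transformers. On the line, a system of order $n$ needs at most $n$ conductors.
3. All single-input LTSI relaxation systems on $\mathbb R^s$ with a Gaussian bound and order at most $n$ are diffusions if and only if $s=1$, $n=1$ or $s=n=2$. In the other cases, there is one that has no local realization internally of relaxation type.

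Several ingredients come from other fields. The equivalence between Gaussian bounds and finite wave speed is due to Sikora, see [9]. Through it, the space-invariant problem on the line becomes a problem about positive real functions of two variables. For these, realization theorems are known [10], [11], [12], and the scalar existence statement on the line could also be derived from [12, Theorem 1.6]. Symmetric pencils with a prescribed one-dimensional dispersion relation are constructed in [13], [14]. These results concern translation-invariant problems and do not cover trees. Our construction uses nested spaces of waves, an idea from scattering theory [15], [11] and boundary control [16]. Sums of squares arise in the theory of distributed storage [17] and as an obstruction to determinantal representations [18]. The third result adapts the latter idea to arbitrary local realizations.

Section II presents a motivating example, and Section III collects preliminaries. Section IV defines Gaussian bounds and diffusions. The three results are proved in Sections V, VI and VII, and Section VIII concludes.

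## II. Symmetry and locality

The heat equation $\partial_ty=\alpha\partial_x^2y+u$ has the impulse response $e^{-\alpha\omega^2t}$ at the spatial frequency $\omega$. Its kernel decays in space like $e^{-x^2/4\alpha t}$. The impulse response $e^{-|\omega|t}$ is also completely monotone at each frequency, but its kernel decays only like $x^{-2}$. Relaxation alone therefore does not single out diffusion.

A subtler example is
$$\hat g_\omega(t)=e^{-a(\omega)t}\cosh\big(t\sqrt{b(\omega)}\big),\qquad a(\omega)=2(1+|\omega|^2),\tag{1}$$
where $b$ is a polynomial on $\mathbb R^s$ of degree at most four with $0\le b\le a^2/4$. It has the symmetric realization with state matrix $-\operatorname{diag}(a+\sqrt b,\,a-\sqrt b)$, which is in general nonlocal. It also has a local realization. Indeed, write $b=f^\top h$, where $f$ and $h$ are vectors of real polynomials of degree at most two. Then (1) is the upper left entry of $e^{\hat A_\omega t}$, where
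$$\hat A_\omega=-a(\omega)I+\begin{bmatrix}0&f(\omega)^\top\\ h(\omega)&0\end{bmatrix}.\tag{2}$$
This is a system of second-order partial differential equations, which is in general not symmetric.

A diffusion has both properties at once. In (2), this is achieved if we can take $f=h$, that is, if $b$ is a sum of squares. Section VII shows that allowing other realizations does not remove this obstacle.

## III. Notation and preliminaries

Hilbert spaces are complex and separable, inner products are linear in the first argument, and $j$ is the imaginary unit. We write $\mathcal A\le0$ if $\mathcal A$ is self-adjoint and nonpositive. The Chebyshev polynomials are defined by $T_k(\cos\vartheta)=\cos k\vartheta$.

### A. Fields and their supports

The spatial domain $(X,d)$ is a *proper geodesic space*: closed balls are compact, and any two points are joined by a path whose length is their distance. Examples are $\mathbb R^s$ and finite connected networks of cables. We call $X$ a *tree* if it contains no simple closed curve.

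A *field space* over $X$ is a Hilbert space with a projection-valued measure on the Borel sets of $X$. Its elements $z$ can thus be multiplied by bounded Borel functions $f$, and we write $fz$ for the product. Examples are $L_2(\mathbb R^s,\mathbb C^m)$, and $\mathbb C^N$ with each coordinate, or *port*, attached to a point of $X$.

The support of $z$ is the support of the measure $Y\mapsto\|1_Yz\|^2$, and $d(z,z')$ is the distance between the supports of $z$ and $z'$. Compactly supported fields are dense. A bounded operator between field spaces is *pointwise* if it commutes with all multiplications. An operator $\mathcal A$ is *local* if $\operatorname{supp}\mathcal Az\subset\operatorname{supp}z$ for all $z$ in its domain.

### B. Relaxation systems and their wave response

A *system over $X$* consists of a field space $\mathcal U$ of inputs and outputs, and a weakly continuous impulse response $\mathcal G:\mathbb R_+\to\mathscr B(\mathcal U)$. It is of *relaxation type* if $\langle\mathcal G(t)u,u\rangle$ is completely monotone on $t>0$ for all $u\in\mathcal U$. By Bernstein's theorem and polarization, $\mathcal G(t)=\int e^{-\lambda t}\,dE(\lambda)$ for a unique positive operator measure $E$ on $\mathbb R_+$. The *wave response* is
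$$\mathcal W(\tau)=\int\cos(\tau\sqrt\lambda)\,dE(\lambda),\qquad\tau\in\mathbb R,$$
and it satisfies
$$\mathcal G(t)=\frac1{\sqrt{4\pi t}}\int_{\mathbb R}e^{-\tau^2/4t}\,\mathcal W(\tau)\,d\tau.\tag{3}$$
By Bochner's theorem, the wave responses are exactly the even, weakly continuous, positive definite functions.

By Naimark's dilation theorem [19, Section I.7], there are a Hilbert space $\mathcal N$, a unitary group $U(\tau)=e^{j\tau\Lambda}$ on it, and $\mathcal B\in\mathscr B(\mathcal U,\mathcal N)$ such that the vectors $U(\tau)\mathcal Bu$ span a dense subspace and
$$\mathcal W(\tau)=\mathcal B^*U(\tau)\mathcal B,\qquad\text{hence}\qquad\mathcal G(t)=\mathcal B^*e^{-\Lambda^2t}\mathcal B.\tag{4}$$
The space $\mathcal N$ comes with no spatial structure. Our task is to supply one.

### C. LTSI systems

A system is LTSI if $\mathcal U=L_2(\mathbb R^s,\mathbb C^m)$ and $\mathcal G(t)$ commutes with translations. We denote the Fourier symbols of $\mathcal G(t)$ and $\mathcal W(\tau)$ by $\hat g_\omega(t)$ and $\hat w_\omega(\tau)$. The system is *isotropic* if $\hat g_\omega(t)$ depends on $\omega$ only through $|\omega|$.

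The system has *order at most $n$* if $\hat g_\omega(t)=\hat C_\omega e^{\hat A_\omega t}\hat B_\omega$ with continuous symbols and $\hat A_\omega\in\mathbb C^{n\times n}$, as in [8]. In that case, relaxation means that each $\hat g_\omega$ is completely monotone [8, Theorem 1].

A bounded function $f$ on $\mathbb R^s$ is of *type $\sigma$* if it has an entire extension with $|f(\zeta)|\le ce^{\sigma|\zeta|}$ for some $c$. By the Phragmén–Lindelöf and Paley–Wiener–Schwartz theorems, this holds if and only if its inverse Fourier transform is supported in the closed ball of radius $\sigma$. By Bernstein's inequality, its partial derivatives of order $k$ are then bounded on $\mathbb R^s$ by $\sigma^k\sup|f|$. See [20], [21].

## IV. Gaussian bounds and diffusion

In this section, we define the external and the internal property to be compared, and we express the former in terms of the wave response.

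**Definition 1.** Let $\alpha>0$. A system is *$\alpha$-Gaussian* if there exists $c$ such that
$$|\langle\mathcal G(t)u,v\rangle|\le c\,\exp\Big(-\frac{d(u,v)^2}{4\alpha t}\Big)\|u\|\|v\|$$
for all $u,v\in\mathcal U$ and $t>0$. It is *Gaussian* if this holds for some $\alpha$.

For semigroups, this is known as the Davies–Gaffney estimate.

**Definition 2.** A realization $\mathcal G(t)=\mathcal B^*e^{\mathcal At}\mathcal B$ with $\mathcal A\le0$ and $\mathcal B$ bounded is *internally of relaxation type*. Suppose that its state space is a field space over $X$ and that $\mathcal B$ is pointwise. The realization is *local* if $\mathcal A$ is local, and it is an *$\alpha$-diffusion* if $e^{\mathcal At}$ is $\alpha$-Gaussian. A system is an $\alpha$-diffusion if it has such a realization, and it is a *diffusion* if this holds for some $\alpha$.

An $\alpha$-diffusion is clearly an $\alpha$-Gaussian relaxation system. Its realization is also local, because $\langle\mathcal Az,z'\rangle=\lim_{t\downarrow0}t^{-1}\langle e^{\mathcal At}z,z'\rangle=0$ whenever $d(z,z')>0$.

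The next lemma is [9, Theorem 3.4] without the semigroup assumption. We include the argument for completeness.

**Lemma 1.** A relaxation system is $\alpha$-Gaussian if and only if
$$\langle\mathcal W(\tau)u,v\rangle=0\quad\text{whenever}\quad\sqrt\alpha\,|\tau|<d(u,v).\tag{5}$$
For an LTSI relaxation system, this holds if and only if the entries of $\omega\mapsto\hat w_\omega(\tau)$ are of type $\sqrt\alpha|\tau|$ for all $\tau$.

*Proof.* Let $w(\tau)=\langle\mathcal W(\tau)u,v\rangle$ and $r=d(u,v)/\sqrt\alpha$. Note that $|w|\le\|\mathcal G(0)\|\|u\|\|v\|$ and
$$\int_r^\infty e^{-p\tau^2}d\tau\le\tfrac12\sqrt{\pi/p}\;e^{-pr^2},\qquad p>0.\tag{6}$$
If (5) holds, then (3) and (6) with $p=1/4t$ give the Gaussian bound.

Conversely, assume the bound and let $\varphi(p)=\int_0^re^{p(r^2-\tau^2)}w(\tau)\,d\tau$. This entire function has exponential growth and is bounded for $\operatorname{Re}p\le0$. By (3) and (6), it is also bounded on the positive real axis. The Phragmén–Lindelöf theorem in the two right quadrants shows that it is bounded, hence constant. It tends to zero as $p\to-\infty$, so $\varphi=0$. By uniqueness of the Laplace transform, $w=0$ on $[0,r)$.

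In the LTSI case, (5) says that the kernel of $\mathcal W(\tau)$ is supported in the ball of radius $\sqrt\alpha|\tau|$, which gives the last claim. ∎

**Example 1.** Suppose that an LTSI relaxation system has a realization with constant $\hat B,\hat C$ and with $\hat A$ a matrix polynomial of degree at most two. Then
$$\hat w_\zeta(\tau)=\sum_{k\ge0}\frac{\tau^{2k}}{(2k)!}\hat C\hat A_\zeta^k\hat B$$
is bounded by a multiple of $\exp(|\tau|\|\hat A_\zeta\|^{1/2})$, hence the system is Gaussian. This applies to (1). If, in addition, $\hat A_\omega\le0$ and $\hat C=\hat B^*$, then the same argument applies to $e^{\mathcal At}$, and the realization is a diffusion.

**Example 2.** An *RC medium* on $\mathbb R^s$ is a system
$$\partial_tz=-\mathcal L^*\mathcal Lz+Bu,\qquad y=B^*z,\qquad\mathcal L=M+\sum_{i=1}^sD_i\frac{\partial}{\partial x_i}.\tag{7}$$
Here, $z(t,x)$ lies in a Hilbert space $\mathcal V$, the operator $M$ is closed and densely defined from $\mathcal V$ to a Hilbert space $\mathcal I$, and $D_i:\mathcal V\to\mathcal I$ and $B:\mathbb C^m\to\mathcal V$ are bounded. The operator $\mathcal L$ is defined by its symbol $\hat L_\omega=M+j\sum_i\omega_iD_i$.

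The components of $z$ are the voltages across unit capacitors, and those of $\mathcal Lz$ are the currents through unit resistors. The coefficients describe ideal transformers. We call $\dim\mathcal V$, which may be infinite, the number of *conductors*. The medium has *diffusivity at most $\alpha$* if $\|\sum_i\eta_iD_i\|^2\le\alpha|\eta|^2$ for all $\eta\in\mathbb R^s$.

Such a medium is an $\alpha$-diffusion. Indeed, the wave symbol of $e^{-\mathcal L^*\mathcal Lt}$ is the upper left block of $e^{j\tau\hat\Lambda_\omega}$, where
$$\hat\Lambda_\omega=\begin{bmatrix}0&\hat L_\omega^*\\ \hat L_\omega&0\end{bmatrix}.\tag{8}$$
This operator is affine in $\omega$ with a bounded linear part. By the bounded perturbation theorem, $e^{j\tau\hat\Lambda_\zeta}$ is entire in $\zeta$ with norm at most $e^{\sqrt\alpha|\tau||\operatorname{Im}\zeta|}$. Applying Section III-C to its matrix elements gives (5).

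## V. Trees and diffusion

In this section, we determine the spaces on which every Gaussian relaxation system is a diffusion. The idea is to locate each state in (4) by the region that the waves creating it can have reached.

Consider a $1$-Gaussian relaxation system and its dilation (4). For compactly supported $u$, we assign to the wave $U(\tau)\mathcal Bu$ the compact *footprint*
$$\{x\in X:\ d(x,\operatorname{supp}u)\le|\tau|\}.$$
For open $O\subset X$, let $\mathcal N(O)$ be the closed span of the waves with footprint in $O$, and let $Q(O)$ be the orthogonal projection onto it. Note that $Q(X)=I$.

**Lemma 2.** The following statements hold, with strong convergence of limits and sums.

(a) $Q(O)$ increases with $O$, and $Q(O_k)\to Q(O)$ if $O_k$ increases to $O$.

(b) If $O$ is the disjoint union of open sets $O_i$, then the $Q(O_i)$ are mutually orthogonal and sum to $Q(O)$.

(c) $Q(O_k)\to0$ if each compact set meets only finitely many $O_k$.

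(d) If $|\tau|<r$, then $U(\tau)\mathcal N(O)\subset\mathcal N(O^r)$, where $O^r=\{x:d(x,O)<r\}$.

(e) $Q(O)\mathcal B=\mathcal B1_O$.

*Proof.* Statement (a) follows from the compactness of footprints.

If the footprints of $U(\tau)\mathcal Bu$ and $U(\tau')\mathcal Bv$ are disjoint, then $d(u,v)>|\tau|+|\tau'|$ because $X$ is geodesic. The inner product of the two waves is $\langle\mathcal W(\tau-\tau')u,v\rangle$, which vanishes by Lemma 1. This proves the orthogonality in (b). If a wave has its footprint in $O$, then $u$ is a finite sum of compactly supported pieces $1_{O_i}u$. Since balls are connected, the wave of each piece has its footprint in $O_i$. This completes (b).

Every wave lies in $\mathcal N(O)$ for some bounded $O$, so (b) implies (c). Since $X$ is geodesic, applying $U(\tau)$ to a wave enlarges its footprint by at most $|\tau|$, which gives (d).

Finally, $1_Ou$ is a limit of fields with compact support in $O$, so $\mathcal B1_Ou\in\mathcal N(O)$. By Lemma 1, $\mathcal B1_{X\setminus O}u$ is orthogonal to every wave with footprint in $O$. This proves (e). ∎

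The projections of overlapping sets need not commute, so $Q$ is in general not a measure. On a tree, however, sets that are nested or disjoint suffice to separate points. This leads to the first main result.

**Theorem 1.** Let $X$ be a proper geodesic space.

1. If $X$ is a tree, then a system over $X$ is an $\alpha$-diffusion if and only if it is of relaxation type and $\alpha$-Gaussian.
2. If $X$ is not a tree, then for every $\beta>0$ there is a $1$-Gaussian relaxation system over $X$, with finitely many ports, that is not a $\beta$-diffusion. There is also one, with countably many ports, that is not a diffusion at all.

*Proof of 1).* Only sufficiency needs proof. By rescaling time, we may assume that $\alpha=1$.

Fix a root $o\in X$, and let $X_r=\{x:d(o,x)>r\}$. We call the connected components of $X_r$ the *branches of height $r$*. They are open, and any two branches are nested or disjoint. A branch of height $r\ge0$ has a base point at distance $r$ from $o$, through which every path leaving the branch passes.

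Let $\delta=2^{-k}$. To each branch $O$ of height $r\in\{-\delta,0,\delta,2\delta,\dots\}$ we associate a *cell* and a projection,
$$\Delta=O\setminus X_{r+\delta},\qquad Q_\Delta=Q(O)-Q(O\cap X_{r+\delta}).$$
For $r=-\delta$, the cell is $\{o\}$. The cells form a countable partition of $X$ into sets of diameter at most $2\delta$.

By Lemma 2(b), the projections of height $r$ sum to $Q(X_r)-Q(X_{r+\delta})$. By Lemma 2(c), all the $Q_\Delta$ then sum to $I$, so they are mutually orthogonal. When $\delta$ is halved, Lemma 2(b) shows that $Q_\Delta$ is the sum of the projections of the new cells contained in $\Delta$.

Choose a point $x_\Delta$ in each cell. For continuous $f$ vanishing at infinity, let
$$\pi_k(f)=\sum_\Delta f(x_\Delta)Q_\Delta.$$
Each $\pi_k$ is a $*$-homomorphism. Since the partitions are nested and $f$ is uniformly continuous, $\pi_k(f)$ converges in norm to some $\pi(f)$. If $f=1$ outside $X_r$ for a positive integer $r$, then $\pi(f)$ is the identity on the range of $I-Q(X_r)$. Hence $\pi$ is nondegenerate by Lemma 2(c).

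By the spectral theorem, $\pi$ comes from a projection-valued measure, which makes $\mathcal N$ a field space. Lemma 2(e) gives $Q_\Delta\mathcal B=\mathcal B1_\Delta$. Thus $\pi(f)\mathcal B=\mathcal Bf$, and $\mathcal B$ is pointwise.

Next, we show that any two cells of the same partition satisfy
$$Q_\Delta U(\tau)Q_{\Delta'}=0\quad\text{if}\quad|\tau|<d(\Delta,\Delta').\tag{9}$$
Let $O,O'$ be their branches and $r,r'$ their heights. By taking adjoints, we may assume that $r\le r'$.

If $O$ and $O'$ are disjoint, then $d(O,O')$ and $d(\Delta,\Delta')$ both equal the distance between the base points. Thus (9) follows from Lemma 2(b) and (d).

Otherwise, $O'\subset O$ and $r'\ge r+\delta$. The path from $o$ to the base point of $O'$ meets $\Delta$ at distance $r+\delta$ from $o$, hence $|\tau|<r'-r-\delta$. By Lemma 2(d), $U(\tau)$ maps $\mathcal N(O')$ into $\mathcal N(X_{r+\delta})$. The latter is orthogonal to the range of $Q_\Delta$, which proves (9).

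Letting $k\to\infty$, we obtain $\pi(f)U(\tau)\pi(f')=0$ whenever $f$ and $f'$ have compact supports more than $|\tau|$ apart. By approximation, $\langle U(\tau)z,z'\rangle=0$ whenever $|\tau|<d(z,z')$. The same then holds for $\cos(\tau\Lambda)$, which is the wave response of $e^{-\Lambda^2t}$. By Lemma 1, the realization (4) is a $1$-diffusion. ∎

*Proof of 2).* We use the finite propagation of Chebyshev polynomials, as in [22], and a phase twist of the kind introduced in [23].

Let $f$ be a homeomorphism from a simple closed curve in $X$ onto the unit circle. By Tietze's theorem and normalization, $f$ extends to a uniformly continuous map from a compact neighbourhood $Y$ of the curve to the unit circle. For $N\ge3$ and $i$ modulo $N$, let $x_i$ be the point of the curve with $f(x_i)=e^{2\pi ji/N}$. Then $\ell=\max_id(x_i,x_{i+1})$ tends to zero as $N\to\infty$.

Let $Y_i$ be the closed ball of radius $\sqrt\beta\,\ell$ about $x_i$. Choose $N$ so large that, for every $i$, we have $Y_i\subset Y$ and
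$$f=f(x_i)e^{j\varphi_i}\ \text{ on }Y_i,\qquad\text{with}\quad|\varphi_i|<\pi/2.$$
On $Y_i\cap Y_l$, the function $\varphi_i-\varphi_l$ lies in $(-\pi,\pi)$ and is congruent to $2\pi(l-i)/N$ modulo $2\pi$. It is therefore constant there, and it equals $2\pi/N$ if $l=i+1$.

Let $\mathcal U=\mathbb C^N$, with the unit vector $e_i$ attached to $x_i$. Let $S$ be the cyclic shift $Se_i=e_{i+1}$, and define
$$K=\kappa\,(e^{j\psi}S+e^{-j\psi}S^*),\qquad\psi=\frac\pi{2N},\qquad\kappa=\frac1{2\cos\psi}>\frac12.$$
The eigenvalues of $K$ are $2\kappa\cos(\psi+2\pi i/N)$. These angles are odd multiples of $\psi$, so $\|K\|\le1$. With $\chi(\tau)=\max(0,1-|\tau|/\ell)$, let
$$\mathcal W(\tau)=\sum_{k\in\mathbb Z}T_{|k|}(K)\,\chi(\tau-2k\ell).$$
On an eigenvector of $K$, the sequence $T_{|k|}(K)$ has the form $\cos k\vartheta$, which is positive definite. The function $\chi$ is also positive definite. Hence $\mathcal W$ is even, continuous and positive definite, and it is the wave response of a relaxation system.

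For $i\ne l$, the $(i,l)$ entry of $T_k(K)$ vanishes unless $i$ and $l$ are at most $k$ steps apart on the cycle. In that case, $k\ge1$ and $d(x_i,x_l)\le k\ell$. The corresponding terms of $\mathcal W$ vanish for $|\tau|\le(2k-1)\ell$. By Lemma 1, the system is $1$-Gaussian.

Suppose that it has a realization $(\mathcal A,\mathcal B)$ that is a $\beta$-diffusion. By Lemma 1, the state $z_i=\cos(\ell\sqrt{-\mathcal A})\mathcal Be_i$ is supported in $Y_i$. By uniqueness of the measure $E$, we have $\mathcal W(\tau)=\mathcal B^*\cos(\tau\sqrt{-\mathcal A})\mathcal B$, hence
$$\langle z_i,z_l\rangle=\tfrac12\big\langle(\mathcal W(0)+\mathcal W(2\ell))e_i,e_l\big\rangle=\tfrac12\langle(I+K)e_i,e_l\rangle.$$

Choose $\vartheta\in\mathbb R$ with $\psi+2\pi\vartheta/N=\pi$, and let $z_i'=e^{j\vartheta\varphi_i}z_i$. Since $\varphi_i-\varphi_l$ is constant on $Y_i\cap Y_l$, each inner product is multiplied by a constant phase. Thus $\|z_i'\|^2=1/2$ and $\langle z_i',z_{i+1}'\rangle=-\kappa/2$, while states that are not neighbours remain orthogonal. This gives the contradiction
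$$\Big\|\sum_iz_i'\Big\|^2=N\big(\tfrac12-\kappa\big)<0.$$

Finally, the direct sum of these systems over $\beta=1,2,\dots$ is of relaxation type, and it is $1$-Gaussian by Lemma 1. If it were a $\beta$-diffusion, then restricting $\mathcal B$ would make every summand a $\beta$-diffusion, which is false. ∎

**Remark 1.** Consider a realization that is internally of relaxation type, and a past input $u(-t)=v(t)$ of finite duration. The resulting state satisfies
$$\|z(0)\|^2=\int_0^\infty\!\!\int_0^\infty\langle\mathcal G(t+t')v(t'),v(t)\rangle\,dt'\,dt,$$
which is the Hankel storage of [4], [8]. For a Gaussian relaxation system on a tree, the proof above also assigns the energy $\|1_Yz(0)\|^2$ to each region $Y$. Once the root is chosen, this distribution is determined by the impulse response and the past input.

## VI. LTSI systems and RC media

Theorem 1 provides an abstract state space. In this section, we show that space invariance turns it into the differential equation (7), with the smallest possible number of conductors on the line.

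**Theorem 2.** Consider an LTSI system on $\mathbb R^s$, and suppose that $s=1$ or that the system is isotropic. The following statements are equivalent.

1. The system is of relaxation type and $\alpha$-Gaussian.
2. The system is an $\alpha$-diffusion.
3. The system is realized by an RC medium with diffusivity at most $\alpha$.

If they hold and the order is at most $n$, then $\mathcal V$ and $\mathcal I$ can be chosen of dimension at most $n$ for $s=1$, and at most $(s+1)n$ in the isotropic case.

*Proof.* Section IV shows that 3) implies 2), and that 2) implies 1). Assume 1) with $\alpha=1$. We first let $s=1$ and consider the dilation (4).

*The state space.* By Lemma 2(a) and (c), the projections $I-Q((x,\infty))$ form a resolution of the identity. This makes $\mathcal N$ a field space with $1_{(x,\infty)}=Q((x,\infty))$, and $\mathcal B$ is pointwise by Lemma 2(e). Moreover,
$$\langle U(\tau)z,z'\rangle=0\quad\text{whenever}\quad|\tau|<d(z,z').\tag{10}$$
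If $z'$ lies to the left of $z$, this follows from Lemma 2(d). The opposite order follows by taking adjoints, and the general case by cutting the fields into short pieces.

Each translation $\mathcal T$ of $\mathcal U$ lifts to $\mathcal N$ by $U(\tau)\mathcal Bu\mapsto U(\tau)\mathcal B\mathcal Tu$. The lifts form a strongly continuous unitary group, which commutes with $U(\tau)$ and translates footprints. By the Stone–von Neumann theorem, we may identify $\mathcal N$ with $L_2(\mathbb R,\mathcal N_0)$, with its usual multiplications and translations. A bounded operator that is pointwise and translation-invariant is then multiplication by a constant operator. In particular, $\mathcal B$ is given by some $B:\mathbb C^m\to\mathcal N_0$.

*The generator.* For $\eta\in\mathbb R$, let
$$F_\tau(\eta)=e^{-j\eta x}\,U(\tau)\,e^{j\eta x},\qquad\Lambda_\eta=e^{-j\eta x}\Lambda e^{j\eta x}.$$
For compactly supported $z,z'$, the function $\langle F_\tau(\eta)z,z'\rangle$ is entire in $\eta$ and bounded by $\|z\|\|z'\|$ on $\mathbb R$. Cut $z$ and $z'$ into pieces of length $\varepsilon$. By (10), only pairs of pieces at distance at most $|\tau|$ contribute, so the function is of type $|\tau|+2\varepsilon$ for every $\varepsilon>0$. Bernstein's inequality and Taylor's theorem now give translation-invariant operators $\mathcal D_\tau$ such that
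$$\|\mathcal D_\tau\|\le1,\qquad\|F_\tau(\eta)-U(\tau)-j\eta\tau\mathcal D_\tau\|\le\tfrac12\eta^2\tau^2.$$

Let $\mathcal D$ be a weak operator limit of $\mathcal D_\tau$ along a sequence $\tau\to0$. For $z$ in the domain of $\Lambda$, the quotient $(F_\tau(\eta)z-z)/j\tau$ converges weakly to $\Lambda z+\eta\mathcal Dz$ along this sequence. Testing against the domain of the self-adjoint operator $\Lambda_\eta$ shows that $\Lambda_\eta$ extends $\Lambda+\eta\mathcal D$. Hence $\mathcal D$ is symmetric and $\Lambda+\eta\mathcal D$ is self-adjoint, so that
$$\Lambda_\eta=\Lambda+\eta\mathcal D.\tag{11}$$

Conjugating (11) by $e^{j\eta'x}$ shows that $\mathcal D$ commutes with every $e^{j\eta'x}$. Thus $\mathcal D$ is pointwise, and it is given by a constant self-adjoint contraction $D$. Since $\Lambda$ is translation-invariant, it has a measurable self-adjoint symbol $\hat\Lambda_\omega$. For each $\eta$, (11) says that $\hat\Lambda_{\omega+\eta}=\hat\Lambda_\omega+\eta D$ for almost all $\omega$. Therefore, $\hat\Lambda_\omega-\omega D$ is constant almost everywhere.

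*Voltages and currents.* Since $\mathcal W$ is even, $JU(\tau)\mathcal Bu=U(-\tau)\mathcal Bu$ defines a unitary involution $J$. It preserves footprints and commutes with translations, so it is constant. Let $\mathcal V$ and $\mathcal I$ be its eigenspaces in $\mathcal N_0$ for the eigenvalues $1$ and $-1$.

Since $J\Lambda J=-\Lambda$, the symbol $\hat\Lambda_\omega$ has the form (8), with $\hat L_\omega=M+j\omega D_1$ and $\|D_1\|\le1$. Since $JB=B$, the range of $B$ lies in $\mathcal V$. By (4), the system is realized by the RC medium (7).

*The number of conductors.* Suppose that the order is at most $n$. The waves span a dense subspace of $\mathcal N$. Hence, for almost every $\omega$, the ranges of the operators $e^{j\tau\hat\Lambda_\omega}B$ span a dense subspace of $\mathcal N_0$. Fix such an $\omega$.

The components of $e^{j\tau\hat\Lambda_\omega}B$ in $\mathcal V$ and $\mathcal I$ are $\cos(\tau\hat\Lambda_\omega)B$ and $j\sin(\tau\hat\Lambda_\omega)B$. By the spectral theorem, the former have the same closed span as the operators $e^{-\hat L_\omega^*\hat L_\omega t}B$. The Gram kernel of these is $\hat g_\omega(t+t')$, which has rank at most $n$. Thus $\dim\mathcal V\le n$. The components in $\mathcal I$ lie in the range of $\hat L_\omega$, so $\dim\mathcal I\le n$.

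*The isotropic case.* By Lemma 1 and Bernstein's inequality, $\hat w_\omega(\tau)$ is Lipschitz in $\omega$, locally uniformly in $\tau$. Since $\mathcal W$ is weakly continuous, $\hat w$ is jointly continuous. Hence $\hat w_\omega$ is even and positive definite for every $\omega$.

The restriction of $\hat w$ to a coordinate axis in frequency therefore defines a $1$-Gaussian relaxation system on the line, whose order is no larger. Its symbol $\gamma_\xi(t)$ satisfies $\gamma_{\pm|\omega|}=\hat g_\omega$. Let $(M,D_1,B)$ realize it, and define
$$\hat L_\omega=M\otimes I+jD_1\otimes\Gamma_\omega,\qquad\Gamma_\omega=\begin{bmatrix}0&\omega^\top\\ \omega&0\end{bmatrix}\in\mathbb R^{(s+1)\times(s+1)}.$$
Take the input map $B\otimes e_1$. Since $\|\Gamma_\omega\|=|\omega|$, this is an RC medium with diffusivity at most $1$. The vector $e_1$ equals $(e_++e_-)/\sqrt2$, where $e_\pm$ are orthonormal eigenvectors of $\Gamma_\omega$ for $\pm|\omega|$. The impulse response of the medium is therefore $\frac12(\gamma_{|\omega|}+\gamma_{-|\omega|})=\hat g_\omega$. ∎

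**Example 3.** Consider the system
$$\partial_tz=A_2\partial_x^2z+A_1\partial_xz+A_0z+Bu,\qquad y=Cz,$$
with $n$ fields on the line and constant coefficients that have no assumed symmetry. If it is of relaxation type, then it is Gaussian by Example 1. By Theorem 2, it is an RC line with at most $n$ conductors. This is the spatial counterpart of the minimal symmetric realization in [2].

**Remark 2.** In an RC medium with finitely many conductors, the storage of Remark 1 has the density $\|z(t,x)\|^2$. Smooth solutions satisfy the local balance
$$\partial_t\tfrac12\|z\|^2=\operatorname{Re}\langle u,y\rangle-\|\mathcal Lz\|^2+\sum_i\frac{\partial}{\partial x_i}\operatorname{Re}\langle\mathcal Lz,D_iz\rangle.$$
Both the stored energy and the dissipation are thus nonnegative at each point.

## VII. Sums of squares and diffusion

The space $\mathbb R^s$ contains loops when $s\ge2$, but the counterexamples of Theorem 1 are not space-invariant. In this section, we determine the dimensions and orders for which a single-input LTSI counterexample exists.

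We use two classical facts, see [24]. By Hilbert's theorem, every nonnegative polynomial of degree at most $2n$ on $\mathbb R^s$ is a sum of squares of polynomials if and only if
$$s=1,\qquad\text{or}\qquad n=1,\qquad\text{or}\qquad s=n=2.\tag{12}$$
Furthermore, the sums of squares with a given bound on the degree form a closed cone.

**Theorem 3.** Let $s,n\ge1$, and consider the Gaussian LTSI relaxation systems on $\mathbb R^s$ with $m=1$ and order at most $n$.

1. If (12) holds, then all of them are diffusions.
2. If (12) fails, then one of them is exponentially stable and has no local realization that is internally of relaxation type. In particular, it is not a diffusion.

*Proof of 1).* The case $s=1$ is covered by Theorem 2, so let $s\ge2$ and $n\le2$. Write $\hat g_\omega(t)=\int e^{-\lambda t}dE_\omega(\lambda)$, where the measure $E_\omega$ has at most $n$ atoms.

We claim that the moment $\mu_k(\omega)=\int\lambda^kdE_\omega(\lambda)$ is a polynomial of degree at most $2k$. It is the pointwise limit, as $\tau\downarrow0$, of
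$$f_\tau(\omega)=\tau^{-2k}\int\big(2-2\cos(\tau\sqrt\lambda)\big)^k\,dE_\omega(\lambda).$$
The integral is a fixed linear combination of $\hat w_\omega(l\tau)$ with $0\le l\le k$. By Lemma 1, $f_\tau$ is of type $O(\tau)$, and it is bounded by $O(\tau^{-2k})$. Its derivatives of order $2k+1$ are thus uniformly $O(\tau)$. Hence its Taylor polynomials of degree $2k$ also converge pointwise to $\mu_k$, which proves the claim.

In particular, $\mu_0$ is constant. Leaving aside the zero system, we may scale it to $1$. Let $a=\mu_1$ and $b=\mu_2-\mu_1^2$, both of which are nonnegative. If $b$ vanishes identically, as it does for $n=1$, then $\hat g_\omega(t)=e^{-a(\omega)t}$ is a diffusion by Example 1.

Otherwise, $s=n=2$. On the dense open set where $b>0$, the measure $E_\omega$ is the spectral measure at $e_1$ of a matrix
$$\begin{bmatrix}a&\sqrt b\\ \sqrt b&c\end{bmatrix}\ge0\tag{13}$$
for some $c(\omega)$. As formal power series in $\xi$, we then have
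$$\Big(\sum_{k\ge0}\mu_k\xi^k\Big)^{-1}=1-a\xi-\sum_{k\ge0}bc^k\xi^{k+2}.$$
It follows that $bc^k$ is a polynomial of degree at most $2k+4$ for every $k$. Thus $c$ is rational, and every power of its reduced denominator divides $b$. Hence $c$ is a polynomial, and its degree is at most two. By continuity, (13) holds for all $\omega$.

By Hilbert's theorem, $b=f^\top f$ for a vector $f$ of real polynomials of degree at most two. Let
$$\hat A_\omega=-\begin{bmatrix}a&f^\top\\ f&cI\end{bmatrix},\qquad\hat B=\hat C^*=e_1.$$
An orthogonal transformation fixing $e_1$ takes $-\hat A_\omega$ to the direct sum of (13) and a block $cI$. Therefore, $\hat A_\omega\le0$ and the impulse response is $\hat g_\omega$. By Example 1, this realization is a diffusion. ∎

*Proof of 2).* Let $q$ be a nonnegative polynomial of degree at most $2n$ that is not a sum of squares. Note that $n\ge2$. Since the cone of sums of squares is closed, we can choose $\varepsilon>0$ such that $\rho^{n-2}q$ is not a sum of squares, where $\rho=1+\varepsilon|\omega|^2$. We then scale $q$ so that $q\le\rho^n$. Define
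$$\theta=\frac q{\rho^n}-1,\qquad\xi_i=\cos\frac{\arccos\theta+2\pi i}n,\qquad\lambda_i=\rho\,(2+\xi_i),$$
and
$$\hat g_\omega(t)=\frac1n\sum_{i=1}^ne^{-\lambda_i(\omega)t}.\tag{14}$$
The $\lambda_i$ are continuous and at least $1$. Thus (14) is an exponentially stable relaxation system of order at most $n$.

The $\xi_i$ are the roots of $T_n(\xi)=\theta$, so the $\lambda_i$ are the roots of
$$\rho^nT_n(\lambda/\rho-2)+\rho^n-q.$$
The leading coefficient in $\lambda$ is constant, and the coefficient of $\lambda^{n-k}$ is a polynomial in $\omega$ of degree at most $2k$. Hence the moments $\mu_k=\frac1n\sum_i\lambda_i^k$ are polynomials, and the roots are $O(1+|\zeta|^2)$ at complex frequencies $\zeta$. It follows that $\hat w_\omega(\tau)=\frac1n\sum_i\cos(\tau\sqrt{\lambda_i})$ is of type $\sqrt\alpha|\tau|$ for some $\alpha$. By Lemma 1, the system is Gaussian.

The average of $T_k(\xi_i)$ over $i$ is zero unless $n$ divides $k$, and it equals $\theta$ for $k=n$. Moreover,
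$$(T_{n-1}+T_1)^2=1+\tfrac12T_{2n-2}+\tfrac12T_2+T_n+T_{n-2}.$$
Consider the real polynomial
$$p(\lambda,\omega)=\rho^{n-1}(T_{n-1}+T_1)(\lambda/\rho-2)=\sum_kp_k(\omega)\lambda^k.$$
With $c_2=2$ and $c_n=1$ for $n\ge3$, we obtain
$$r(\omega):=\frac1n\sum_ip(\lambda_i,\omega)^2=c_n\rho^{2n-2}(1+\theta)=c_n\rho^{n-2}q.\tag{15}$$
This polynomial is not a sum of squares. We denote its degree by $2N$.

Suppose that (14) has a local realization $(\mathcal A,\mathcal B)$ that is internally of relaxation type. Let $u,v$ be smooth and compactly supported. By uniqueness of the Laplace transform, the spectral measure of $-\mathcal A$ at $\mathcal Bu$ is $\int|\hat u(\omega)|^2\frac1n\sum_i\delta_{\lambda_i(\omega)}\,d\omega$. All of its moments are finite. Thus $\mathcal Bu$ lies in the domain of every power of $\mathcal A$, and polarization gives
$$\langle(-\mathcal A)^k\mathcal Bu,\mathcal Bv\rangle=\int\mu_k\,\hat u\,\overline{\hat v}\,d\omega.$$
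Define $\mathcal Ru=\sum_k(-\mathcal A)^k\mathcal B\,p_k(-j\partial_x)u$. By locality and (15),
$$\operatorname{supp}\mathcal Ru\subset\operatorname{supp}u,\qquad\|\mathcal Ru\|^2=\int r\,|\hat u|^2\,d\omega.\tag{16}$$
In particular, $\mathcal R$ is bounded with respect to the Sobolev norm of order $N$.

Fix $u$ and consider the entire function
$$V(\zeta)=e^{-j\zeta\cdot x}\,\mathcal R(e^{j\zeta\cdot x}u),\qquad\zeta\in\mathbb C^s,$$
where the outer multiplication takes place on the compact support of $u$. Given $\delta>0$, split $u$ into finitely many smooth pieces, each supported in a ball of radius $\delta$. For a piece with centre $x_0$, we may replace $x$ by $x-x_0$ in both exponentials. Then (16) gives
$$\|V(\zeta)\|\le c_\delta(1+|\zeta|)^Ne^{2\delta|\operatorname{Im}\zeta|}.$$
Since $\delta$ is arbitrary, the Paley–Wiener–Schwartz theorem shows that each coordinate of $V$ in an orthonormal basis is the Fourier transform of a distribution supported at the origin. Each coordinate is thus a polynomial of degree at most $N$.

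For real $\omega$, it follows that
$$\|V(\omega)\|^2=\int r(\omega+\omega')\,|\hat u(\omega')|^2\,d\omega'$$
is a pointwise limit of sums of squares of degree at most $2N$. Hence it is a sum of squares. Finally, dilate $u$ with $\|u\|=1$, so that $|\hat u|^2$ concentrates at the origin. The right-hand side then converges to $r(\omega)$. Thus $r$ is a sum of squares, which is a contradiction. ∎

**Example 4.** The Choi–Lam polynomial
$$q(\omega)=1+\omega_1^2\omega_2^2+\omega_2^2\omega_3^2+\omega_3^2\omega_1^2-4\omega_1\omega_2\omega_3$$
is nonnegative but not a sum of squares [24], and it satisfies $q\le(1+|\omega|^2)^2$. For $n=2$ and $\varepsilon=1$, the system (14) is exactly (1) with $b=q/2$. It has a realization by second-order equations and a realization that is internally of relaxation type, but no realization with both properties. In the plane, the first counterexamples have order three.

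**Remark 3.** The realizations excluded by Theorem 3 need not be space-invariant or of second order, and they may have infinitely many fields. The proof uses only that $\mathcal A\le0$, that the output map is $\mathcal B^*$, and that neither $\mathcal A$ nor $\mathcal B$ enlarges supports.

## VIII. Conclusion

We compared two external properties, complete monotonicity and a Gaussian bound, with the internal property of being a diffusion. Among proper geodesic spaces, they are equivalent for all systems exactly on trees. For LTSI systems on the line and for isotropic LTSI systems, they characterize RC media with ideal transformers. In these settings, the Gaussian bound is a spatial condition of the kind asked for in [8], and it recovers the physical model proposed there. For general single-input LTSI systems, the equivalence holds exactly in the dimensions and orders given by Hilbert's theorem.

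Some questions are not settled here. We have no external test for an individual anisotropic system, or for an individual system on a space with loops. Our diffusions have vector-valued states and need not preserve positivity, so synthesis without transformers is not addressed. Finally, the results concern linear systems. They suggest studying the nonlinear approximation conjecture of [8] with the linear part restricted to RC media.
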